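# Long-run environmental management under robustified dynamic Orlicz risk: the divergences that admit a vanishing discount limit

Claude

*Autonomous unpublished manuscript*

**Abstract** In the robustified dynamic Orlicz risk, model uncertainty acts as an additional discount rate chosen by an adversary. We determine what happens to the resulting control problem when the exogenous discount vanishes. We treat jump-driven systems with a compact state space and a bounded cost. Ergodicity is replaced by a stability condition on the benchmark model: a long-run cost attainable from one state is nearly attainable from nearby states. We prove that the normalized value converges for all such systems if and only if the divergence is at least quadratic at 1 and superlinear at infinity. The Kullback–Leibler and $\chi^2$ divergences qualify. The Hellinger, reverse Kullback–Leibler, total variation, and interval penalties do not. For a qualifying divergence, the limit is the least undiscounted Orlicz risk of the pathwise time-average cost, and from each initial state one policy is nearly optimal for all sufficiently patient nonincreasing discount functions. For divergences that are also at most quadratic at 1, we characterize when uncertainty aversion survives in the limit. It disappears in a macrophyte harvesting model of Lake Shinji, whereas it greatly amplifies a rare irreversible invasion.

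## 1. Introduction

### 1.1 Problem background

A management plan can hardly be called sustainable if its merit depends on one particular discount rate. It is therefore important to know whether the optimal cost settles as the decision-maker (DM) becomes patient, and whether one plan serves all patient DMs. These questions are delicate in environmental systems because extinction and regime shifts destroy ergodicity, and because the model itself is uncertain.

Yoshioka, Tsujimura, Aranishi, and Tanaka [1] used the robustified dynamic Orlicz risk of [2] to formulate environmental management as a zero-sum game. Nature distorts the jumps of the system and pays for the distortion through a larger discount rate. Their analysis needs a positive exogenous discount. They named the vanishing discount limit, which they associated with time-average control and sustainability, as a problem for future work. They also raised the question of other divergences. The Tsallis divergence was later used with Orlicz risks in [3].

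Without ergodicity, time averages can oscillate even for a planar flow [4]. For a single risk-neutral controller, convergence is known under nonexpansivity conditions [5–8]. Renault and Venel [9] described the limit through invariant measures. Venel and Ziliotto [10] identified it with the pathwise long-run value when the latter is continuous and the finite-horizon values are equicontinuous. Related results for convex Hamilton–Jacobi equations appear in [11–12].

These results do not extend to games or nonconvex Hamiltonians in general [13–14]. Positive results under uncertainty or recursive preferences have relied on additional structure, such as radial monotonicity of the Hamiltonian [15], finitely many states and actions [16–17], or mixing [18]. In [15] the limit is expressed by a nonlinear expectation. Al-Najjar and Shmaya [19] computed the patient limit of Epstein–Zin utility for an uncontrolled i.i.d. process with an unknown parameter. None of these results covers the game of [1], and we know of no earlier classification of the penalties for which a long-run value exists.

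### 1.2 Objectives and contributions

Our objective is such a classification. We work with compact jump-driven systems that satisfy the stability condition in Assumption 2.

Theorem 1 states that the vanishing discount limit exists for all these systems exactly when the divergence $D$ satisfies

$$\liminf_{\phi\to1}\frac{D(\phi)}{(\phi-1)^2}>0\qquad\text{and}\qquad\lim_{\phi\to\infty}\frac{D(\phi)}{\phi}=\infty. \tag{1}$$

Under (1), the theorem identifies the limit with a time-average control problem, as anticipated in [1]. It also provides policies that are nearly optimal simultaneously for small exponential discounts, long finite horizons, and other patient discount functions. If (1) fails, convergence fails already for a nonexpansive system with two actions.

Proposition 1 verifies stability for nonexpansive systems and for systems with smoothing disturbances, whose drift may have tipping points. Proposition 2 determines when uncertainty changes the limit, for divergences that are also at most quadratic at 1. Proposition 3 treats the harvesting model of [1].

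The use of stationary measures and the ergodic theorem follows [9–10], and the description of the limit as a largest subsolution follows [9,11]. The new ingredient comes from the Orlicz structure. Because the penalty is a discount rate, nature has an essentially finite budget over the whole future. It therefore cannot alter the stationary behavior of the system, and under (1) it cannot make very rare events likely.

Section 2 sets up the model, Section 3 states the results, and Section 4 applies them. Section 5 concludes. The proofs are in Appendices A–C.

## 2. Mathematical model

### 2.1 Benchmark system

The state space $(K,d)$ and the action space $U$ are compact metric spaces. Let $E$ be a standard Borel space of marks with a finite measure $\nu$, and put $\lambda=\nu(E)>0$. Let $N$ be a Poisson random measure on $(0,\infty)\times E$ with intensity $\mathrm dt\,\nu(\mathrm dz)$ and atoms $(\tau_j,z_j)_{j\ge1}$, and put $\tau_0=0$. We work on its canonical space, with law $\mathbb P$ and natural filtration $(\mathcal F_t)$. The compensated measure is $\tilde N$.

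A policy is a predictable $U$-valued process $u$, and $\mathcal A$ is the set of policies. Thus $u_t$ is the action taken if a jump occurs at time $t$. Given a continuous semiflow $S$ on $K$, the state $X=X^{x,u}$ starts at $x$ and obeys

$$X_t=S_{t-\tau_j}X_{\tau_j}\quad(\tau_j\le t<\tau_{j+1}),\qquad X_{\tau_j}=\Gamma(X_{\tau_j-},u_{\tau_j},z_j)\quad(j\ge1). \tag{2}$$

***Assumption 1*** *The map $\Gamma:K\times U\times E\to K$ is Borel, and $(x,a)\mapsto\Gamma(x,a,\cdot)$ is continuous in $\nu$-measure. The cost rate $\ell:K\times U\to[0,1]$ is lower semicontinuous.*

Assumption 1 holds throughout. The pathwise time-average cost is the random variable

$$\Lambda(x,u)=\limsup_{T\to\infty}\frac1T\int_0^T\ell(X^{x,u}_t,u_t)\,\mathrm dt. \tag{3}$$

***Assumption 2 (Stability)*** *Whenever $x_n\to x$ and $u\in\mathcal A$, there are $u_n\in\mathcal A$ such that $(\Lambda(x_n,u_n)-\Lambda(x,u))^+\to0$ in $\mathbb P$-probability.*

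This assumption excludes outcomes that can be sustained only on a knife edge. It concerns the benchmark model alone. By [4], some restriction is needed even without jumps or control.

### 2.2 Distorted system

Fix a Borel set $E_1\subset E$ of uncertain marks. A *divergence* is a convex function $D:(0,\infty)\to[0,\infty]$ with $D(1)=0$. It is *regular* if (1) holds. The uncertainty aversion $\psi>0$ is absorbed into $D$, so the choice in [1] is

$$D(\phi)=\psi^{-1}(\phi\ln\phi-\phi+1). \tag{4}$$

Nature chooses a predictable field $\phi_t(z)$ that equals 1 for $z\notin E_1$ and takes values in some compact interval on which $D$ is finite. These fields form the set $\mathcal B$. Define

$$L_t=\prod_{j\ge1:\,\tau_j\le t}\phi_{\tau_j}(z_j)\,\exp\Big(-\int_0^t\!\!\int_E(\phi_s-1)\,\mathrm d\nu\,\mathrm ds\Big),$$

$$c_t=\int_ED(\phi_t)\,\mathrm d\nu,\qquad C_t=\int_0^tc_s\,\mathrm ds,\qquad M_t=M^\phi_t=L_te^{-C_t}. \tag{5}$$

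On each $\mathcal F_T$, the density $L_T$ defines a probability $\mathbb P^\phi$ under which $N$ has intensity $\phi_t(z)\,\mathrm dt\,\nu(\mathrm dz)$. The process $c$ is the uncertainty-dependent discount rate of [1].

### 2.3 Discounted and undiscounted Orlicz risks

A *discount function* is a nonincreasing probability density $\theta$ on $[0,\infty)$. A small $\theta(0)$ represents a patient DM. Set

$$J_\theta(x,u)=\sup_{\phi\in\mathcal B}\mathbb E\int_0^\infty\theta(t)M_t\,\ell(X^{x,u}_t,u_t)\,\mathrm dt,\qquad V_\theta(x)=\inf_{u\in\mathcal A}J_\theta(x,u). \tag{6}$$

We write $J_\delta,V_\delta$ when $\theta(t)=\delta e^{-\delta t}$. A finite horizon corresponds to $\theta=T^{-1}1_{[0,T]}$.

With no exogenous discount, the same weights define the risk of a bounded random variable $\xi\ge0$, and hence a time-average control problem:

$$\mathcal R(\xi)=\sup_{\phi\in\mathcal B,\;T<\infty}\mathbb E[M_T\,\xi],\qquad W(x)=\inf_{u\in\mathcal A}\mathcal R(\Lambda(x,u)). \tag{7}$$

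The functional $\mathcal R$ is monotone and sublinear, preserves constants, and dominates $\mathbb E$.

***Remark 1*** To recover the model of [1] on a compact invariant set, let $E_1$ consist of the jump sizes, with $\nu(\mathrm dz)=\lambda_NP(z)\mathrm dz$. Add one certain mark of mass $\lambda_Z$ for the intervention opportunities. Take $\ell=f^p+\lambda_Zg^p$, with $g$ lower semicontinuous, and rescale it into $[0,1]$. Up to this scale, $V_\delta/\delta$ is the value in Eq. (35) of [1], which we take as the definition of the problem. Admitting unbounded $\phi$ with $\phi+D(\phi)$ locally integrable does not change the suprema, by truncation and Fatou's lemma.

## 3. Mathematical analysis

### 3.1 Vanishing discount limit

Let $\mathcal G$ be the generator of the semigroup $h\mapsto h\circ S_t$ on $C(K)$. Its domain $\mathcal D$ is dense. For $h\in\mathcal D$, the function

$$\mathcal Lh(x,a)=\mathcal Gh(x)+\int_E\big(h(\Gamma(x,a,z))-h(x)\big)\,\nu(\mathrm dz)$$

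is continuous. A subprobability measure $\mu$ on $K\times U$ is *stationary* if $\int\mathcal Lh\,\mathrm d\mu=0$ for all $h\in\mathcal D$. The set $\mathcal M$ of stationary measures is weakly compact and does not depend on $D$.

***Definition 1*** *An upper semicontinuous function $w:K\to[0,1]$ is a subsolution if*

$$w(x)\le\mathcal R\big(w(X_t^{x,u})\big)\quad\text{for all }x\in K,\ u\in\mathcal A,\ t>0, \tag{8}$$

$$\int w\,\mathrm d\mu\le\int\ell\,\mathrm d\mu\quad\text{for all }\mu\in\mathcal M. \tag{9}$$

***Definition 2*** *The system is nonexpansive if there is a modulus of continuity $\varpi$ with the following property. For all $x,y\in K$ and $u\in\mathcal A$, there is $v\in\mathcal A$ such that $d_t=d(X_t^{x,u},X_t^{y,v})$ is a $\mathbb P$-supermartingale and $|\ell(X_t^{x,u},u_t)-\ell(X_t^{y,v},v_t)|\le\varpi(d_t)$ for almost all $t$.*

The following theorem is our main result.

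**Theorem 1** *Let $D$ be a divergence.*

*(a) Suppose that $D$ is regular and that Assumptions 1–2 hold. Then, for every $x\in K$,*

$$V_\theta(x)\to W(x)\quad\text{as }\theta(0)\to0. \tag{10}$$

*For every $x$ and $\varepsilon>0$, there are $u\in\mathcal A$ and $\theta_0>0$ such that $J_\theta(x,u)\le V_\theta(x)+\varepsilon$ for all discount functions with $\theta(0)\le\theta_0$. Moreover, $W$ is the largest subsolution.*

*(b) Suppose that $D$ is not regular. Then there is a nonexpansive system satisfying Assumptions 1–2, with countable $K$, two actions, and no drift, such that at some state $x$,*

$$\liminf_{\delta\to0}V_\delta(x)=0<\limsup_{\delta\to0}V_\delta(x).$$

***Remark 2*** The Tsallis divergence $(\phi^q-q\phi+q-1)/(q(q-1))$ is regular exactly when $q\ge1$. This includes the Kullback–Leibler ($q=1$) and $\chi^2$ ($q=2$) cases. It excludes the Hellinger ($q=1/2$) and reverse Kullback–Leibler ($q=0$) cases. Total variation is not regular. Neither is a penalty that vanishes on a nondegenerate interval, however short. Regularity does not depend on $\psi$.

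### 3.2 Stable systems

Assumption 2 covers two broad classes, both of which allow several recurrent classes.

**Proposition 1** *Assumption 2 holds in each of the following cases.*

*(a) The system is nonexpansive. In this case, for regular $D$, the convergence in (10) is uniform on $K$.*

*(b) There are a Borel set $E_2\subset E$ with $\nu(E_2)>0$ and a finite measure $m$ on $K$ such that*

$$\sup_{x,a}\nu\{z\in E_2:\Gamma(x,a,z)\in B\}\to0\quad\text{as }m(B)\to0.$$

Case (b) includes all finite state spaces. It also includes one population on a compact invariant interval with any Lipschitz drift and disturbances $x\mapsto x+b(x)z$, provided that $b$ is continuous and nowhere zero and $z$ has a density.

### 3.3 Long-run effect of uncertainty

Let $W_0(x)=\inf_u\mathbb E\Lambda(x,u)$. By Theorem 1 with $E_1=\emptyset$, this is the limit in the absence of uncertainty. Clearly $W\ge W_0$. For a random variable $0\le\xi\le1$, write its martingale representation as $\xi=\mathbb E\xi+\iint H\,\mathrm d\tilde N$, and set

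$$\operatorname{Var}_1(\xi)=\mathbb E\int_0^\infty\!\!\int_{E_1}H^2\,\mathrm d\nu\,\mathrm dt.$$

This is the part of the variance of $\xi$ that is caused by the uncertain jumps.

**Proposition 2** *Let $D$ be regular and let Assumptions 1–2 hold.*

*(a) If also $D(\phi)=O((\phi-1)^2)$ as $\phi\to1$, then $W(x)=W_0(x)$ if and only if there are policies $u_n$ with*

$$\mathbb E\Lambda(x,u_n)\to W_0(x)\qquad\text{and}\qquad\operatorname{Var}_1(\Lambda(x,u_n))\to0.$$

*(b) If $W_0$ is constant on $K$, then $W=W_0$.*

Thus a patient DM with the penalty (4) pays no premium for disturbances whose effects average out. A premium remains exactly when the uncertain jumps have a permanent effect that nearly optimal benchmark policies cannot remove.

## 4. Application

### 4.1 Exactly solvable case

Consider an incipient invasion that is eradicated at the certain rate $\lambda_Z$ and becomes established at the uncertain rate $\lambda_N$. Both outcomes are absorbing. The cost rate is 1 after establishment and 0 otherwise. With the penalty (4), the limits at the incipient state are

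$$W=\frac{\psi}{\psi+\ln(1+\psi\lambda_Z/\lambda_N)},\qquad W_0=\frac{\lambda_N}{\lambda_N+\lambda_Z}. \tag{11}$$

The formula is verified in Appendix C. The long-run risk decays only logarithmically as the hazard tends to zero. For $\psi=10$ and $\lambda_N/\lambda_Z=10^{-6}$, we obtain $W\approx0.38$, whereas $W_0\approx10^{-6}$.

### 4.2 Macrophyte harvesting

The conclusion is the opposite for populations that can recover from any disturbance. Let $\rho_*$ be the minimum of $\int\ell\,\mathrm d\mu$ over the stationary probability measures. It is the value of a linear program for the benchmark model.

**Proposition 3** *Let $K=U=\prod_{i=1}^n[0,Q_i]$. Suppose that:*

1. *$S$ preserves the componentwise order, and $S_tx$ has positive coordinates for all $x\in K$ and $t>0$.*
2. *A flood with mark $z\in(0,1)$ sends $x$ to $(1-z)x$, and an intervention sends $x$ to $(x-a)^+$. Both occur at positive rates, and there are no other jumps.*

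*Then Assumption 2 holds, and from every $x$ some policy, independent of $D$, attains $\Lambda=\rho_*$ almost surely. For every regular $D$, both its cost $J_\theta$ and the value $V_\theta(x)$ tend to $\rho_*$ as $\theta(0)\to0$.*

The Lake Shinji model of [1] satisfies these hypotheses on the invariant box $[0,Q]^2$. Its drift, given in Eq. (67) of [1], is Lipschitz and cooperative, so the flow preserves order. The external source and the transport rate are positive at all seven stations, so both populations become positive immediately.

Consequently, the long-run value at each station is independent of $\psi$, and one policy is asymptotically optimal for every fixed $\psi$. The sensitivity to $\psi$ reported in [1] leaves no trace in this limit. The risk parameter $p$ remains through $\ell$.

## 5. Conclusions

For stable jump-driven systems on compact spaces, condition (1) is necessary and sufficient for the robust Orlicz control problem always to have a vanishing discount limit. The limit is a time-average control problem, and uncertainty affects it only through permanent outcomes. The choice of divergence therefore decides whether a long-run assessment is guaranteed to exist.

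Our convergence result is pointwise in general and gives no rate. The nearly optimal policies may depend on the history. The counterexamples belong to the class (2), but they are not two-population equations of the special form used in [1]. Unbounded states, Brownian noise, and uncertainty aversion that grows as the discount vanishes are not treated here.

## Appendix A: Proof of Theorem 1(a)

Throughout this appendix, $D$ is regular. Since $e^{-C_T}+\int_0^Te^{-C_t}c_t\,\mathrm dt=1$, we have

$$\mathbb EM_T\le1,\qquad\mathbb E\int_0^\infty M_tc_t\,\mathrm dt\le1. \tag{12}$$

The process $M$ is a supermartingale, and it can be frozen at any time by setting $\phi=1$ afterwards. Hence $\mathcal R(\xi)=\sup_\phi\mathbb E[M_k\xi]$ if $\xi$ is $\mathcal F_k$-measurable.

*Shifts and measurable selection.* Conditionally on the history up to a finite stopping time, the shifted noise is again Poisson, and shifted policies and distortions are again admissible.

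Equip $\mathcal A$, modulo null sets, with convergence in $e^{-t}\mathrm dt\otimes\mathbb P$-measure. It is a Polish space. If $(x_n,u_n)\to(x,u)$, the compensation formula shows that the actions at each $\tau_j$ converge in probability. Induction on $j$, using Assumption 1 and the independence of $z_j$ from the past, shows that the states converge locally uniformly in probability. Since $\ell$ is an increasing limit of continuous functions, $(x,u)\mapsto\int_0^T\ell\,\mathrm dt$ is a Borel map into $L^1(\mathbb P)$. So is $\Lambda$, because integer $T$ suffice in (3). Also, $\mathcal R$ is lower semicontinuous on $\{0\le\xi\le1\}\subset L^1(\mathbb P)$.

We use the following fact [20, Propositions 7.47 and 7.50]. If $F(y,v)$ is a bounded Borel function on a product of Polish spaces, then $\inf_vF(y,v)$ is universally measurable in $y$ and admits a universally measurable $\varepsilon$-minimizer. Under any given law of $y$, this selector agrees almost surely with a Borel map. Borel maps into $\mathcal A$ have jointly measurable representatives, so the selected policies can be concatenated with a given one.

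The first lemma is a quantitative contiguity estimate in the spirit of [21, Chapter V].

**Lemma 1** *There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that $\mathcal R(1_B)\le\omega(\mathbb P(B))$ for all events $B$. Hence, for $[0,1]$-valued $\xi,\xi'$ and $\varepsilon>0$,*

$$\mathcal R(\xi')\le\mathcal R(\xi)+\varepsilon+\omega\big(\mathbb P(\xi'>\xi+\varepsilon)\big). \tag{13}$$

*Proof.* For $b>1$, convexity and (1) give

$$\kappa_b:=\sup_{\phi\le b,\ \phi\ne1}\frac{(\phi-1)^2}{D(\phi)}<\infty,\qquad\varepsilon_b:=\sup_{\phi>b}\frac{\phi}{D(\phi)}\to0\quad(b\to\infty).$$

Fix $\phi$, $T$, and $r>0$. The event $\{C_T\ge r\}$ contributes at most $e^{-r}$ to $\mathbb E[M_T1_B]$. Setting $\phi=1$ after $C$ reaches $r$ changes nothing on the complementary event. It therefore suffices to bound $\mathbb E[L_T1_B]$ when $C_T\le r$.

Let $B'$ be the event that $\phi_{\tau_j}(z_j)>b$ for some $\tau_j\le T$. Then

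$$\mathbb P^\phi(B')\le\mathbb E^\phi\int_0^T\!\!\int_E\phi1_{\{\phi>b\}}\,\mathrm d\nu\,\mathrm dt\le\varepsilon_br.$$

Obtain $\phi'$ from $\phi$ by replacing all values above $b$ with 1, and let $L'$ be its density process. Outside $B'$ we have $L_T\le L'_T$. Moreover, $(L_T')^2$ is the density associated with $(\phi')^2$ multiplied by $\exp\int_0^T\!\int(\phi'-1)^2\mathrm d\nu\,\mathrm dt\le e^{\kappa_br}$. By the Cauchy–Schwarz inequality,

$$\mathcal R(1_B)\le e^{-r}+\varepsilon_br+e^{\kappa_br/2}\,\mathbb P(B)^{1/2}.$$

Define $\omega$ as the infimum over $r$ and $b$. Choosing $r$ large and then $b$ large shows that $\omega(0+)=0$. Sublinearity gives (13). □

**Lemma 2** *For all $x$ and $u$, $\limsup_{\theta(0)\to0}J_\theta(x,u)\le\mathcal R(\Lambda(x,u))$.*

*Proof.* Put $\xi=\Lambda(x,u)$ and $\xi_T=\mathbb E[\xi|\mathcal F_T]$. Given $\varepsilon>0$, choose $T$ with $\mathbb P(\xi>\xi_T+\varepsilon)\le\varepsilon$. Outside this event,

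$$I_t=\int_T^t\big(\ell(X_s,u_s)-\xi_T-2\varepsilon\big)\,\mathrm ds\to-\infty.$$

Hence, for some $r>0$, the stopping time $\sigma=\inf\{t\ge T:I_t\ge r\}$ satisfies $\mathbb P(\sigma<\infty)\le2\varepsilon$.

Fix $\phi$. The weight $\theta(t)e^{-C_t}$ is nonincreasing, so the second mean value theorem gives $\int_T^{\sigma\wedge T'}\theta e^{-C}\mathrm dI\le\theta(0)r$ for every finite $T'>T$. Taking $\mathbb E^\phi$ and letting $T'\to\infty$ yields

$$\mathbb E\int_T^\sigma\theta M\,\mathrm dI\le\theta(0)r.$$

Next, $\mathrm dI\le\mathrm dt$ and Lemma 1 give $\mathbb E\int_\sigma^\infty\theta M\,\mathrm dI\le\omega(2\varepsilon)$. Finally, for $t\ge T$ we have $\mathbb E[M_t\xi_T]\le\mathbb E[M_T\xi]\le\mathcal R(\xi)$. Adding these bounds,

$$J_\theta(x,u)\le\mathcal R(\xi)+2\varepsilon+\omega(2\varepsilon)+\theta(0)(T+r).$$

Let $\theta(0)\to0$ and then $\varepsilon\to0$. □

**Lemma 3** *Let $\mu$ be a stationary probability measure with state marginal $\mu_K$. There is a Borel function $\rho$ with $\int\rho\,\mathrm d\mu_K=\int\ell\,\mathrm d\mu$ such that, for $\mu_K$-almost every $y$, some $u\in\mathcal A$ satisfies $\Lambda(y,u)=\rho(y)$ almost surely.*

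*Proof.* Choose a Borel map $a:K\times[0,1]\to U$ such that $(Y,a(Y,\zeta))$ has law $\mu$ when $Y\sim\mu_K$ and $\zeta$ is an independent uniform variable. With independent uniform seeds $\zeta_j$, use $u_t=a(X_{t-},\zeta_j)$ on $(\tau_{j-1},\tau_j]$. The state is then a Markov process with flow $S$ and jump kernel

$$\Pi k(y)=\int_0^1\!\!\int_Ek\big(\Gamma(y,a(y,\zeta),z)\big)\,\nu(\mathrm dz)\,\mathrm d\zeta.$$

For $\alpha>0$ and $k\in C(K)$, put $R_\alpha k=\int_0^\infty e^{-(\lambda+\alpha)s}k\circ S_s\,\mathrm ds$. This function belongs to $\mathcal D$, and $\mathcal GR_\alpha k=(\lambda+\alpha)R_\alpha k-k$. Stationarity gives the identity of measures

$$\mu_K=\alpha\mu_KR_\alpha+\mu_K\Pi R_\alpha. \tag{14}$$

The kernel $\Pi R_\alpha$ has mass $\lambda/(\lambda+\alpha)<1$. Iteration gives $\mu_K=\alpha\mu_KR_\alpha\sum_{j\ge0}(\Pi R_\alpha)^j$, and $R_\alpha\sum_j(\Pi R_\alpha)^j$ is the resolvent of the Markov process. By uniqueness of Laplace transforms and right continuity, $\mu_K$ is invariant.

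Let $\bar\ell(y)=\int_0^1\ell(y,a(y,\zeta))\,\mathrm d\zeta$ and $X_0\sim\mu_K$. The ergodic theorem for stationary Markov processes gives $T^{-1}\int_0^T\bar\ell(X_t)\,\mathrm dt\to\rho(X_0)$ almost surely, where $\int\rho\,\mathrm d\mu_K=\int\ell\,\mathrm d\mu$.

The integrals of $\ell(X_t,u_t)-\bar\ell(X_t)$ over $(\tau_{j-1},\tau_j]$ are martingale differences bounded in $L^2$. Hence the average of $\ell(X_t,u_t)$ has the same limit. By Fubini's theorem, for almost every $y$ we can freeze the seeds at deterministic values and retain this almost sure limit. This gives a policy in $\mathcal A$. □

**Lemma 4** *Under Assumption 2, $W$ is a subsolution.*

*Proof.* Assumption 2 and (13) show that $W$ is upper semicontinuous. For a nonzero $\mu\in\mathcal M$, apply Lemma 3 to its normalization. Then $W\le\rho$ almost everywhere, which proves (9).

For (8), follow $u$ until time $t$. Then switch to a measurably selected policy $v^y$, where $y=X_t^{x,u}$, such that $\mathcal R(\Lambda(y,v^y))\le W(y)+\varepsilon$. Call the resulting policy $u'$. The initial period does not affect $\Lambda$. Conditioning on $\mathcal F_t$ gives, for all $\phi$ and $T\ge t$,

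$$\mathbb E[M_T\Lambda(x,u')]\le\mathbb E\big[M_t(W(X_t^{x,u})+\varepsilon)\big]\le\mathcal R(W(X_t^{x,u}))+\varepsilon.$$

Times $T<t$ are covered by freezing $M$. Hence $W(x)\le\mathcal R(W(X_t^{x,u}))+\varepsilon$. □

**Lemma 5** *Every subsolution $w$ satisfies $\liminf_{\theta(0)\to0}\inf_{x\in K}(V_\theta(x)-w(x))\ge0$.*

*Proof.* Given $(\theta,x,u,\phi)$, define the occupation measure $\mu$, a subprobability on $K\times U$, by

$$\int F\,\mathrm d\mu=\mathbb E\int_0^\infty\theta(t)M_tF(X_t,u_t)\,\mathrm dt.$$

**Step 1. Occupation measures are nearly stationary for the benchmark.** For $h\in\mathcal D$, put $m(t)=\mathbb E[M_th(X_t)]$. By Itô's formula, $m$ is absolutely continuous and

$$m'(t)=\mathbb E\Big[M_t\Big\{\mathcal Lh(X_t,u_t)+\int_E(\phi_t-1)\big(h(\Gamma(X_t,u_t,z))-h(X_t)\big)\mathrm d\nu-c_th(X_t)\Big\}\Big].$$

Since $D$ is convex and positive away from 1, for each $\eta>0$ there is $\gamma_\eta$ such that $|\phi-1|\le\eta+\gamma_\eta D(\phi)$. Therefore

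$$\big|m'(t)-\mathbb E[M_t\mathcal Lh(X_t,u_t)]\big|\le\|h\|_\infty\big(2\lambda\eta+(2\gamma_\eta+1)\mathbb E[M_tc_t]\big). \tag{15}$$

The second mean value theorem gives $|\int\theta m'\,\mathrm dt|\le2\|h\|_\infty\theta(0)$. Together with (12), this yields

$$\Big|\int\mathcal Lh\,\mathrm d\mu\Big|\le\|h\|_\infty\big(2\lambda\eta+(2\gamma_\eta+3)\theta(0)\big).$$

Thus every weak limit of occupation measures as $\theta(0)\to0$ lies in $\mathcal M$, however $x,u,\phi$ vary.

**Step 2. A majorant of $w$.** Fix $\varepsilon>0$ and take continuous functions $h_n\downarrow w$. The sets $\{\mu\in\mathcal M:\int(h_n-\ell)\,\mathrm d\mu\ge\varepsilon/2\}$ are compact and decreasing. By (9), their intersection is empty, so one of them is empty. By density, there is $h\in\mathcal D$ with $h\ge w$ and $\int(h-\ell)\,\mathrm d\mu\le\varepsilon$ on $\mathcal M$.

The function $h-\ell$ is upper semicontinuous. Step 1 and compactness therefore give $\theta_0>0$ such that

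$$\int(h-\ell)\,\mathrm d\mu\le2\varepsilon\quad\text{for every occupation measure with }\theta(0)\le\theta_0. \tag{16}$$

**Step 3. Nature maintains the level $w(x)$.** Fix $x$, $u$, a step size $k>0$, and $n\in\mathbb N$. By separability of $L^1$, there are $\phi^1,\phi^2,\ldots\in\mathcal B$ such that $\mathcal R(\xi)=\sup_j\mathbb E[M_k^{\phi^j}\xi]$ for all bounded $\mathcal F_k$-measurable $\xi\ge0$.

Suppose that $\phi$ has been defined up to time $ik$. Given the history, let $u'$ be the shifted policy and put

$$G_j=\mathbb E\big[M_k^{\phi^j}w(X_k^{y,v})\big]\Big|_{y=X_{ik},\,v=u'}.$$

These variables are $\mathcal F_{ik}$-measurable, and (8) gives $\sup_jG_j\ge w(X_{ik})$. On the next interval, use the shifted $\phi^j$ that maximizes $G_j$ among $j\le j_0$. For $j_0$ large, monotone convergence gives

$$\mathbb E[M_{(i+1)k}w(X_{(i+1)k})]\ge\mathbb E[M_{ik}w(X_{ik})]-\varepsilon/n.$$

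After $n$ steps, set $\phi=1$. We obtain $\phi\in\mathcal B$ with $m(ik)\ge w(x)-\varepsilon$ for $0\le i\le n$, where $m$ is formed with the function $h$ of Step 2.

By (15) with $\eta=1$, we have $|m'(t)|\le\kappa(1+\mathbb E[M_tc_t])$, with $\kappa$ independent of $\phi$, $k$, and $n$. Integrating over each interval and using (12) and $m\ge0$, we obtain

$$\int h\,\mathrm d\mu=\int_0^\infty\theta m\,\mathrm dt\ge(w(x)-\varepsilon)\int_0^{nk}\theta\,\mathrm dt-\kappa k(1+\theta(0)).$$

If $\theta(0)\le\theta_0$, then (16) gives $J_\theta(x,u)\ge\int h\,\mathrm d\mu-2\varepsilon$. Letting $n\to\infty$ and then $k\to0$ shows that $J_\theta(x,u)\ge w(x)-3\varepsilon$ for all $x$ and $u$. □

*Proof of Theorem 1(a).* Lemma 2 gives $\limsup V_\theta(x)\le W(x)$, and Lemmas 4–5 give $\liminf V_\theta(x)\ge W(x)$. This proves (10). By Lemma 5, every subsolution lies below $W$. By Lemma 2 and (10), any policy with $\mathcal R(\Lambda(x,u))\le W(x)+\varepsilon/2$ has the stated optimality property. □

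## Appendix B: Proof of Theorem 1(b)

Take $E=\{*\}\cup[0,1]$, where $\nu$ has unit mass at $*$ and is Lebesgue measure on $E_1=[0,1]$. There is no drift. We first construct states whose danger is negligible in the benchmark but can be exploited by nature after a long delay.

**Lemma 6** *If $D$ is not regular, there is an uncontrolled nonexpansive system satisfying Assumption 1 on a countable compact space $G$ of diameter at most 1 with the following property. There are states $y_n\to o$ and a constant $\beta\in(0,1)$ such that its normalized discounted value $g_\delta$ satisfies*

$$\liminf_{\delta\to0}g_\delta(y_n)\ge\beta\ \text{ for each }n,\qquad\lim_{n\to\infty}g_\delta(y_n)=0\ \text{ for each }\delta>0. \tag{17}$$

*Proof.* **Case 1. $D$ is not superlinear.** By convexity, $D(\phi)\le\kappa\phi$ for all $\phi\ge1$ and some finite $\kappa$. Let $G=\{0\}\cup\{2^{-i}:i\ge1\}\cup\{\dagger\}$. The distance is Euclidean, except that $\dagger$ is at distance 1 from every other point. The state $\dagger$ is absorbing with cost 1, and all other costs are zero.

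Set $r(x)=x/4$ if $x=2^{-n^2}$ for some $n\ge1$, and $r(x)=0$ otherwise. The mark $*$ halves $x$. A mark $z<r(x)$ sends $x$ to $\dagger$, and other marks have no effect. Assumption 1 holds because $r(x)\to0$ as $x\to0$.

For distinct $x,y\ne\dagger$, we have $|r(x)-r(y)|\le\max(x,y)/4\le|x-y|/2$. The drift of their distance is thus at most $-|x-y|/2+|r(x)-r(y)|\le0$. The distance to $\dagger$ cannot increase. Hence the system is nonexpansive.

Let $y_n=2^{-n^2-1}$ and $o=0$. From $y_n$, it takes $2n$ halvings to reach a state with $r>0$. There, nature can use $\phi=1/r$ on $[0,r)$. This produces the hazard rate 1 at the penalty rate $rD(1/r)\le\kappa$. Consequently,

$$\frac{(1+\delta)^{-2n}}{2+\kappa+\delta}\le g_\delta(y_n)\le(1+\delta)^{-2n},$$

which gives (17) with $\beta=1/(2+\kappa)$.

**Case 2. $D$ is superlinear, but the first condition in (1) fails.** Choose numbers $\eta_n$, $n\ge1$, all of one sign, such that

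$$0<|\eta_n|\le\tfrac12,\qquad D(1+\eta_n)\le2^{-n-1}\eta_n^2.$$

Define gaps $h_1,h_2,\ldots$ in consecutive blocks. Block $n$ consists of $\lceil1/|\eta_n|\rceil$ equal gaps of total length $2^{-n}$. Put $e_j=\eta_n$ for $j$ in block $n$. Then $h_j\ge2^{-n-1}|\eta_n|$ in that block, and

$$D(1+e_j)\le|e_j|h_j,\qquad\prod_{j\in\text{block }n}(1+|e_j|)\ge2. \tag{18}$$

Let $y_0=1$, $y_j=y_{j-1}-h_j$, $o=0$, and $G=\{0\}\cup\{y_j:j\ge0\}$ with the Euclidean distance. The states 0 and 1 are absorbing, and the cost is $1_{\{1\}}$. From $y_j$, $j\ge1$, move up to $y_{j-1}$ if $z<h_{j+1}$, and down to $y_{j+1}$ if $z>1-h_j$. Other marks have no effect. Assumption 1 holds, and the cost is Lipschitz because 1 is isolated.

The state is a martingale. All gaps are below $1/2$, so one mark never moves two states in opposite directions. Order is therefore preserved, and the distance between two trajectories is a martingale. Hence the system is nonexpansive.

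At $y_j$, let nature multiply the upward rate by $1+e_j$ if the $\eta_n$ are positive. If they are negative, let it multiply the downward rate by $1+e_{j+1}$. In the first case, the drift of the state is $h_jh_{j+1}e_j$ and the penalty rate is $h_{j+1}D(1+e_j)$. In the second case, they are $h_jh_{j+1}|e_{j+1}|$ and $h_jD(1+e_{j+1})$. By (18), $X-C$ is a $\mathbb P^\phi$-submartingale in both cases. Thus $\mathbb E^\phi C_t\le1$ for all $t$.

In both cases, the distorted rates satisfy

$$p_J:=\prod_{j=1}^J\frac{\text{upward rate at }y_j}{\text{downward rate at }y_j}\ge\frac{h_{J+1}}{h_1}\prod_{j=2}^J(1+|e_j|).$$

If $J+1$ lies in block $n\ge2$, the last product is at least $2^{n-2}$. Each such block contributes at least $1/(4h_1)$ to $\sum_Jp_J$, so this series diverges. By the standard absorption criterion for birth-and-death chains, the distorted chain reaches 1 almost surely. Jensen's inequality now gives

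$$\mathbb E^\phi\big[e^{-C_t}1_{\{X_t=1\}}\big]\ge e^{-1}-\mathbb P^\phi(X_t\ne1)\to e^{-1}.$$

This proves the first part of (17) with $\beta=e^{-1}$.

For the second part, superlinearity gives $\phi\le\kappa(1+D(\phi))$ for some $\kappa$. Let $N_t$ count the jumps up to time $t$. For any distortion, (12) gives

$$\mathbb E[M_tN_t]\le\mathbb E^\phi\int_0^te^{-C_s}\,\mathrm dN_s\le\kappa(\lambda t+1).$$

Reaching 1 from $y_n$ takes at least $n$ jumps. Therefore $g_\delta(y_n)\le\kappa(\lambda/\delta+1)/n$. □

*Proof of Theorem 1(b).* We let the DM wait, at a cost, for increasingly safe entry points into $G$. The use of widely separated time scales is a familiar device in nonconvergence examples.

Set $j_1=0$. Given $j_k$, use (17) to choose successively:

1. $\delta_k=1/(k(j_k+1))$, and $n_k\ge k$ with $g_{\delta_k}(y_{n_k})\le1/k$;
2. $\delta'_k<\delta_k$ with $g_{\delta_k'}(y_{n_i})>\beta/2$ for all $i\le k$;
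3. $j_{k+1}>j_k$ with $(1+\delta_k')^{-j_{k+1}}\le\beta/4$.

Put $q_j=y_{n_k}$ for $j_k\le j<j_{k+1}$, and $q_\infty=o$. Add to $G$ the waiting states $s_0,s_1,\ldots,s_\infty$, each with cost 1. At the mark $*$, the action "wait" sends $s_j$ to $s_{j+1}$, where $\infty+1=\infty$. The action "enter" sends $s_j$ to $q_j$. Uncertain marks have no effect on waiting states, and actions have no effect in $G$.

Let each waiting state be at distance 1 from every point of $G$, and set

$$d(s_i,s_j)=\max\Big\{|2^{-i}-2^{-j}|,\ \sup_{l\ge0}d(q_{i+l},q_{j+l})\Big\}.$$

Since $q_j\to o$, we have $s_j\to s_\infty$. The enlarged space is compact, the cost is Lipschitz, and Assumption 1 holds.

Under a common action, a jump cannot increase the distance between two waiting states. A waiting state and a state of $G$ are already at the maximal distance. The system is therefore nonexpansive with $v=u$, and Assumption 2 follows from Proposition 1(a).

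Start at $s_0$. Entering from $s_{j_k}$ takes mean time $j_k+1$ under every distortion. Hence

$$V_{\delta_k}(s_0)\le\delta_k(j_k+1)+g_{\delta_k}(y_{n_k})\le2/k.$$

Now take $\delta=\delta_k'$ and any policy. Let $\sigma$ be the entry time and $j$ the index of the state from which the DM enters. Both are infinite if entry never occurs. Nature does nothing before $\sigma$. If $j<j_{k+1}$, it then uses one of finitely many distortions worth at least $\beta/2$ from $q_j$. The conditional total cost is then at least $1-e^{-\delta\sigma}+e^{-\delta\sigma}\beta/2\ge\beta/2$.

Otherwise $\sigma\ge\sigma'$, where $\sigma'$ is the time of the $j_{k+1}$-th mark $*$, and the cost is at least $1-e^{-\delta\sigma'}$. Thus

$$V_{\delta'_k}(s_0)\ge\beta/2-\mathbb Ee^{-\delta_k'\sigma'}=\beta/2-(1+\delta_k')^{-j_{k+1}}\ge\beta/4.$$

Both sequences of discount rates tend to zero. □

## Appendix C: Proofs of Propositions

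*Proof of Proposition 1.* (a) Choose $v$ as in Definition 2. The maximal inequality gives $\mathbb P(\sup_td_t>r)\le d(x,y)/r$. Outside this event, $|\Lambda(x,u)-\Lambda(y,v)|\le\varpi(r)$. This proves Assumption 2. For regular $D$, Lemma 1 also gives

$$|V_\theta(x)-V_\theta(y)|\le\varpi(r)+\omega(d(x,y)/r).$$

The values are equicontinuous, so their convergence is uniform.

(b) Let $x_n\to x$ and $u\in\mathcal A$. Let $\sigma$ be the first jump time with a mark in $E_2$, and put $Y_n=X_\sigma^{x_n,u}$ and $Y=X_\sigma^{x,u}$. Then $Y_n\to Y$ in probability, and all their laws are uniformly absolutely continuous with respect to $m$. For $\chi\in L^1(\mathbb P)$ with $0\le\chi\le1$, define

$$\Delta(y,\chi)=\inf_{v\in\mathcal A}\mathbb E(\Lambda(y,v)-\chi)^+.$$

This function is universally measurable in $y$ and 1-Lipschitz in $\chi$. By Lusin's theorem, $\Delta(\cdot,\chi)$ is continuous on a compact set whose complement has arbitrarily small $m$-measure. Hence $\Delta(Y_n,\chi)\to\Delta(Y,\chi)$ in probability for each fixed $\chi$. Separability and the Lipschitz property extend this convergence to any random element $\chi$ of $L^1(\mathbb P)$ with $0\le\chi\le1$.

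Take $\chi=\Lambda(Y,u')$, where $u'$ is the shift of $u$ given the history up to $\sigma$. Then $\Delta(Y,\chi)=0$. Let $u_n$ follow $u$ until $\sigma$ and then use a measurable $1/n$-minimizer for $\Delta(Y_n,\chi)$. We obtain

$$\mathbb E(\Lambda(x_n,u_n)-\Lambda(x,u))^+\le\mathbb E\Delta(Y_n,\chi)+1/n\to0.\qquad\square$$

**Lemma 7** *We have $\Lambda(x,u)\ge\rho_*$ almost surely for all $x$ and $u$. If a stationary probability $\mu$ attains $\rho_*$, then from $\mu_K$-almost every state some policy attains $\Lambda=\rho_*$ almost surely.*

*Proof.* For $h\in\mathcal D$, the martingale strong law gives $T^{-1}\int_0^T\mathcal Lh(X_t,u_t)\,\mathrm dt\to0$ almost surely. Apply this to a countable family whose image is dense in $\mathcal L\mathcal D$. Almost surely, every limit of the empirical measures of $(X_t,u_t)$ is then a stationary probability. Since $\ell$ is lower semicontinuous, the minimum $\rho_*$ is attained and $\Lambda\ge\rho_*$.

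For a minimizer $\mu$, the function $\rho$ of Lemma 3 is at least $\rho_*$ almost everywhere and has mean $\rho_*$. It therefore equals $\rho_*$ almost everywhere. □

*Proof of Proposition 2.* (a) Since $\mathcal R\ge\mathbb E$, it suffices to show that, along any sequence of $[0,1]$-valued random variables $\xi$,

$$\mathcal R(\xi)-\mathbb E\xi\to0\quad\Longleftrightarrow\quad\operatorname{Var}_1(\xi)\to0.$$

Write $\xi_t=\mathbb E[\xi|\mathcal F_t]$. We may take $|H|\le1$. Set

$$Y_t=\int_0^t\!\!\int_{E_1}H\,\mathrm d\tilde N,\qquad A_t=\int_0^t\!\!\int_{E_1}H^2\,\mathrm d\nu\,\mathrm ds.$$

For the implication from right to left, let $\sigma=\inf\{t:|Y_t|\ge\varepsilon\}$. Then $\mathbb P(\sigma<\infty)\le\operatorname{Var}_1(\xi)/\varepsilon^2$. The processes $\xi_t-Y_t$ and $Y_t$ have no common jumps, so $\xi_{t\wedge\sigma}-Y_{t\wedge\sigma}+\varepsilon$ stays in $[0,1+2\varepsilon]$. It is a martingale under every $\mathbb P^\phi$, because it involves only certain marks. It also dominates $\xi_t$ before $\sigma$. Lemma 1 gives

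$$\mathcal R(\xi)\le\mathbb E\xi+\varepsilon+\omega\big(\operatorname{Var}_1(\xi)/\varepsilon^2\big).$$

For the converse, choose $\kappa$ and $\eta\in(0,1/2]$ such that $D(1+y)\le\kappa y^2$ for $|y|\le\eta$ and $\kappa\eta\le1/2$. Use $\phi=1+\eta H1_{E_1}$. Under $\mathbb P^\phi$, the process $e^{-C_t}\xi_t$ has drift $e^{-C_t}(\eta\,\mathrm dA_t-\xi_t\,\mathrm dC_t)$, and $\mathrm dC\le\kappa\eta^2\mathrm dA$. With $\sigma=\inf\{t:M_t\le1/2\}$, it follows that

$$\mathcal R(\xi)-\mathbb E\xi\ge\frac\eta2\,\mathbb E\int_0^\infty M\,\mathrm dA\ge\frac\eta4\,\mathbb EA_\sigma.$$

Thus $\mathbb EA_\sigma\to0$. Furthermore, $|\ln\phi|\le|H|1_{E_1}$ and

$$\ln M_t=\int_0^t\!\!\int_E\ln\phi\,\mathrm d\tilde N-\int_0^t\!\!\int_E\big(\phi-1-\ln\phi+D(\phi)\big)\,\mathrm d\nu\,\mathrm ds\ge\int_0^t\!\!\int_E\ln\phi\,\mathrm d\tilde N-A_t.$$

Hence $(\ln2)\,\mathbb P(\sigma<\infty)\le(\mathbb EA_\sigma)^{1/2}+\mathbb EA_\sigma\to0$. Finally,

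$$\mathbb E[A_\infty-A_\sigma]\le\mathbb E(\xi-\xi_\sigma)^2\le\mathbb P(\sigma<\infty),$$

so $\operatorname{Var}_1(\xi)=\mathbb EA_\infty\to0$.

(b) Lemma 7 gives $\min_KW_0=\rho_*$, so $W_0\equiv\rho_*$. Since $\Lambda\ge\rho_*$, any minimizing sequence for $W_0(x)$ satisfies $\Lambda(x,u_n)\to\rho_*$ in $L^1$. By (13), $W(x)\le\rho_*$. □

*Proof of Proposition 3.* Let the stationary probability $\mu$ attain $\rho_*$, and let $z\in(0,1)$ lie in the support of the flood distribution. By (14), the support of $\mu_K$ is invariant under $y\mapsto(1-z)y$. Indeed, if a continuous $k\ge0$ is positive at $(1-z)y$, then $R_\alpha k$ is positive near that point. The support is closed, so it contains 0. Lemma 7 therefore provides states $y_l\to0$ and policies $v^l$ with $\Lambda(y_l,v^l)=\rho_*$ almost surely.

From any $x$, use the action $a=0$ until time 1. Then $X_1$ has positive coordinates. Choose the first $l$ with $y_l\le X_1$. From time 1, run a comparison trajectory $Y$ from $y_l$ with the same noise and the shifted policy $v=v^l$.

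Order preservation gives $X\ge Y$ until the next intervention. At that intervention, harvest

$$a=X_{t-}-(Y_{t-}-v_t)^+\in U.$$

This makes $X_t=Y_t$. Copying $v$ thereafter gives $\Lambda=\rho_*$ almost surely. By Lemma 7, no policy does better from any state. Hence Assumption 2 holds and $W\equiv\rho_*$. Theorem 1(a) and Lemma 2 complete the proof. □

*Verification of (11).* Let $w$ equal 0 after eradication and 1 after establishment. At the incipient state, let it equal the first expression $\bar w$ in (11). Direct calculation gives

$$\sup_{\phi>0}\lambda_N\{\phi(1-\bar w)-D(\phi)\bar w\}=\frac{\lambda_N\bar w}{\psi}\big(e^{\psi(1-\bar w)/\bar w}-1\big)=\lambda_Z\bar w.$$

Thus $M_tw(X_t)$ is a supermartingale for every distortion. Since $\bar w\ge\lambda_N/(\lambda_N+\lambda_Z)$, we have $\mathbb E[\Lambda|\mathcal F_T]\le w(X_T)$, and hence $\mathcal R(\Lambda)\le\bar w$.

If the maximizing constant $\phi$ is used until absorption and $\phi=1$ afterwards, then $M_tw(X_t)$ is a martingale. The probability of no absorption by time $T$ is at most $e^{-\lambda_ZT}$. Therefore $\mathbb E[M_T\Lambda]\ge\bar w-e^{-\lambda_ZT}$, which proves equality. □

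## References

[1] H. Yoshioka, M. Tsujimura, F. Aranishi, T. Tanaka. Environmental management and restoration under unified risk and uncertainty using robustified dynamic Orlicz risk. arXiv:2306.01998 (2023).

[2] F. Bellini, R. J. A. Laeven, E. Rosazza Gianin. Dynamic robust Orlicz premia and Haezendonck–Goovaerts risk measures. *European J. Oper. Res.* 291 (2021), 438–446.

[3] H. Yoshioka, Y. Yoshioka. Assessing fluctuations of long-memory environmental variables based on the robustified dynamic Orlicz risk. arXiv:2312.02736 (2023).

[4] A. Gaunersdorfer. Time averages for heteroclinic attractors. *SIAM J. Appl. Math.* 52 (1992), 1476–1489.

[5] J. Renault. Uniform value in dynamic programming. *J. Eur. Math. Soc.* 13 (2011), 309–330.

[6] M. Quincampoix, J. Renault. On the existence of a limit value in some nonexpansive optimal control problems. *SIAM J. Control Optim.* 49 (2011), 2118–2132.

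[7] R. Buckdahn, D. Goreac, M. Quincampoix. Existence of asymptotic values for nonexpansive stochastic control systems. *Appl. Math. Optim.* 70 (2014), 1–28.

[8] D. Goreac. Asymptotic control for a class of piecewise deterministic Markov processes associated to temperate viruses. arXiv:1505.07557 (2015).

[9] J. Renault, X. Venel. Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces. *Math. Oper. Res.* 42 (2017), 349–376.

[10] X. Venel, B. Ziliotto. Pathwise uniform value in gambling houses and partially observable Markov decision processes. arXiv:1505.07495 (2015).

[11] A. Davini, A. Fathi, R. Iturriaga, M. Zavidovique. Convergence of the solutions of the discounted Hamilton–Jacobi equation. *Invent. Math.* 206 (2016), 29–55.

[12] A. Davini, H. Ishii. The vanishing discount problem for nonlocal Hamilton–Jacobi equations. arXiv:2504.11789 (2025).

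[13] G. Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. *Dyn. Games Appl.* 3 (2013), 172–186.

[14] B. Ziliotto. Convergence of the solutions of the discounted Hamilton–Jacobi equation: a counterexample. *J. Math. Pures Appl.* 128 (2019), 330–338.

[15] J. Li, N. Zhao. Representation of asymptotic values for nonexpansive stochastic control systems. arXiv:1708.02335 (2017).

[16] J. Grand-Clément, M. Petrik, N. Vieille. Beyond discounted returns: robust Markov decision processes with average and Blackwell optimality. Preprint (2023).

[17] Y. Wang, G. Atia. Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792 (2026).

[18] N. Bäuerle, M. Pitera, Ł. Stettner. Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control. arXiv:2601.06998 (2026).

[19] N. I. Al-Najjar, E. Shmaya. Recursive utility and parameter uncertainty. *J. Econom. Theory* 181 (2019), 274–288.

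[20] D. P. Bertsekas, S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case.* Academic Press, 1978.

[21] J. Jacod, A. N. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.
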